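\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\sR}{\mathsf R}
\newcommand{\sW}{\mathsf W}
\newcommand{\sG}{\mathsf G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Forecasting multi-type interacting particle systems\\ before they can be identified}
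\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Identifying a multi-type system of $N$ agents on an unknown network takes at least of order $N$ snapshots of positions and velocities. We show that forecasting it takes far fewer. The kernels lie in a known, nondegenerate, finite-dimensional space of bounded Lipschitz functions, positions are sampled independently from a known law, and each agent has bounded total interaction strength. The network and the types are otherwise arbitrary. With exact velocities, $O(\sqrt{N\log N}/\eps)$ snapshots suffice to forecast the trajectory from any given initial state, over a fixed horizon, with error $\eps$. If all weights are $O(1/N)$, then $O(\eps^{-2})$ snapshots suffice, whatever $N$ is. Under a mild condition on one kernel, we determine the minimax forecasting error at every noise level, within a factor $\sqrt{\log N}$, for sample sizes up to a constant times $N$. For reciprocal systems with Fourier-regular kernels, and at least logarithmically many snapshots, one learned vector field attains the same rate at all states simultaneously. For directed networks with trigonometric kernels, such a vector field requires at least of order $N$ snapshots. No restricted isometry property is assumed.
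\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Interacting particle systems (IPS) describe oscillators, opinions and animal groups through pairwise forces. In a heterogeneous system, both the strength and the shape of the force depend on the pair. A model of $N$ agents then has about $N^2$ unknowns, while one observation of all the velocities supplies about $N$ numbers.

Lang, Wang, Lu and Maggioni \cite{LWLM26} recover the network, the kernels and the types of such a system by matrix sensing, clustering and factorization. Their guarantee assumes a restricted isometry property (RIP), whose verification they leave open. It uses $M\gtrsim Q(N+K)\log(NK)$ samples for $Q$ types and $K$ basis functions. They also observe that predicted trajectories improve even when the types are misclassified, and they suggest that in practice the dynamics may matter more than the parameters.

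This paper asks how much data the dynamics themselves require. The factor $N$ cannot be removed from the cost of identification. We prove that for forecasting from accurate velocities it drops to about $\sqrt N$ in the worst case, and to a constant on dense networks.

\subsection{Problem statement}
The model of \cite{LWLM26} has weights $a_{ij}\ge0$, types $\kappa_{ij}\in[Q]$ and kernels $\Phi_q=\psi\,c^{(q)}$. Here $c^{(q)}\in\R^K$, and the columns of $\psi=[\psi_1,\dots,\psi_K]:\R^d\to\R^{d\times K}$ span a known space $\cH$. The dynamics depend only on the array $Z_{ij}=a_{ij}c^{(\kappa_{ij})}\in\R^K$, with $Z_{ii}=0$:
\begin{equation}\label{eq:ips}
X_t=x+\int_0^t b_Z(X_s)\,ds+W_t,\qquad
b_Z^i(x)=\sum_{j\ne i}\psi(x^j-x^i)Z_{ij}.
\end{equation}
The forcing $W$ is a continuous path with $W_0=0$, for example zero or Brownian. As in the theory of \cite[Section 4.2]{LWLM26}, the data are independent snapshots:
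\begin{equation}\label{eq:data}
\textbf{Data:}\qquad X^m\sim\mu^{\otimes N},\qquad Y^m=b_Z(X^m)+\sigma\zeta^m,\qquad m\in[M].
\end{equation}
The $\zeta^m$ are independent standard Gaussian vectors, $\sigma\ge0$, and $\mu$ is a known law on $\R^d$. For $N^{-1/2}\le r\le1$ we consider
\[
\cZ(r)=\Big\{Z:\ \sum_j|Z_{ij}|\le1\ \text{ and }\ \sum_j|Z_{ij}|^2\le r^2\ \text{ for all }i\Big\}.
\]
The number of types is unrestricted, so each pair may have its own kernel. For $r=1$ the second constraint is void. We call the case $r=O(N^{-1/2})$ \emph{dense}.

Given the data, a new state $x$ and the forcing $W$, we wish to forecast $(X_t)_{t\le T}$. The trajectory error in \cite{LWLM26} likewise compares paths with a common initial state and forcing. The state $x$ need not resemble the training data.

\begin{remark}[Normalization]
Any system belongs to $\cZ(1)$ after a change of time unit, which divides $Z$ and $\sigma$ by $\max_i\sum_j|Z_{ij}|$. The horizon $T$ is measured in this unit. In \cite{LWLM26} the rows of $a$ have unit Euclidean norm instead. On a dense network, a fixed noise level in that normalization becomes $\sigma\asymp N^{-1/2}$ here.
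\end{remark}

\subsection{Overview of the forecasting framework}
The forecast is built in three stages.
\begin{itemize}
\item Stage 1: pilot fit. For each agent, a convex program fits a mean-field term and the strong individual interactions.
\item Stage 2: correction. The residuals yield an unbiased estimate of the combined effect of all remaining interactions at any prescribed state.
\item Stage 3: Picard iteration. Each iterate uses a fresh correction, which is therefore independent of the path on which it is evaluated.
\end{itemize}
The results involve two rates, which agree within a factor of order $\sqrt{\log N}$:
\begin{equation}\label{eq:rates}
\eps_+=\Big(\sigma+r\wedge\sqrt{\tfrac{\log N}{M}}\Big)\sqrt{\tfrac NM},\qquad
\eps_-=\Big(\sigma+r\wedge\tfrac1{\sqrt M}\Big)\sqrt{\tfrac NM}.
\end{equation}
They agree within a constant if $r\lesssim M^{-1/2}$ or $\sigma\gtrsim\sqrt{\log N/M}$.

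\medskip\noindent\textbf{Main contributions.} Throughout, $\psi$ is bounded, Lipschitz and nondegenerate (Assumption \ref{ass:basis}).
\begin{enumerate}
\item \emph{Forecasts on every network.} For each initial state, the path of each agent is forecast with root mean square error at most $CTe^{CT}\eps_+$ (Theorem \ref{thm:upper}).
\item \emph{Optimality.} If $\cH$ contains a suitably nondegenerate smooth kernel and $M\le cN$, no forecast has worst-case error below $c(1\wedge\eps_-)$. Under one further condition, this holds for initial states drawn from $\mu^{\otimes N}$ (Theorem \ref{thm:lower}).
\item \emph{One model for all states.} Suppose the system is reciprocal up to a defect $\delta$, and $C\log N\le M\le N$. Then $Z$ is learned in operator norm at rate $\eps_++\delta$. For Fourier-regular kernels, so is the vector field, uniformly over all states (Theorem \ref{thm:model}).
\item \emph{Reciprocity is needed for a model.} If $\cH$ contains a nonconstant trigonometric polynomial and $M\le cN$, the uniform rate cannot beat $1\wedge(\eps_-+\delta)$. Moreover, on dense directed networks, fitting a model with bounded row and column sums and then simulating it has constant worst-case error (Theorem \ref{thm:limits}).
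\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Task & Dense networks & All of $\cZ(1)$\\
\midrule
Estimate $Z$ in Frobenius norm & $\Omega(N)$ & $\Omega(N)$\\
Forecast a given trajectory & $O(1)$ & $\Omega(\sqrt N)$, \ $O(\sqrt{N\log N})$\\
Learn $b_Z$ uniformly, reciprocal case & $O(\log N)$ & $\Omega(\sqrt N)$, \ $O(\sqrt{N\log N})$\\
Learn $b_Z$ uniformly, directed case & $\Omega(N)$ & $\Omega(N)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of noiseless snapshots for a fixed small error, under the conditions listed above. The first row is Remark \ref{rem:ident}.}
\end{table}

\subsection{Related work}
\paragraph{Learning kernels and networks.}
For a known network and known types, trajectory bounds follow from kernel error bounds by Gr\"onwall's inequality \cite{LZTM,LMT}. Joint inference with an unknown network is studied in \cite{LWLM24,LWLM26,LGD}. These works estimate the parameters, and \cite{LWLM24} reports a critical sample size given by the parameter count.

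\paragraph{Prediction without reconstruction.}
The closest phenomenon is due to Prasse and Van Mieghem \cite{PVM}. They found numerically that a badly reconstructed network can continue an observed trajectory well, because that trajectory stays near a low-dimensional subspace. They note that the fit may be useless from a different initial state. We treat arbitrary new initial states and assume no low-dimensional structure.

\paragraph{Functionals in high-dimensional regression.}
Stages 1 and 2 adapt the debiased Lasso \cite{ZZ}, in its form with sample splitting and known design covariance \cite{CG,JM}. The use of an unsquared loss to avoid tuning follows \cite{BCW}. Other quantities that can be learned from sublinear samples appear in \cite{KV,FSWW}. Giving geometrically fewer samples to earlier Picard iterates is an idea from multilevel Picard methods \cite{EHJK}.

\paragraph{Sketching without the adjoint.}
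Our uniform estimator follows the pattern of randomized low-rank approximation \cite{HMT}: find a range, then fit within it. Boull\'e, Halikias, Otto and Townsend \cite{BHOT} showed that near-symmetry governs the recovery of a matrix from one-sided products. Here the products must be extracted from nonlinear velocities, and the relation between the two directions of an edge is unknown.

\medskip\noindent\textbf{Summary.} To our knowledge, these are the first guarantees for forecasting from new initial states on an arbitrary unknown network with $o(N)$ snapshots, and the first minimax lower bounds for that task.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|f\|_p=(\E|f|^p)^{1/p}$ for random quantities and $p\in\{2,4\}$. For a sample of size $n$, $\|f\|_n$ is the empirical mean of $|f|$. An array $A$ has slices $A^1,\dots,A^K\in\R^{N\times N}$ and is identified with the $N\times NK$ matrix $[A^1,\dots,A^K]$. This defines $\|A\|_\op$ and $\|A\|_F$. For a vector field, $\|b\|_\infty=N^{-1/2}\sup_x|b(x)|$.

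We take $N\ge2$ and $M\ge4$. Unless stated otherwise, constants $c,C>0$ depend only on $(\mu,\psi)$, and hence on $d$ and $K$. They never depend on $N,M,Q,r$ or $\sigma$. We put
\[
\lambda=\sqrt{\log N/M},\qquad \rho=\sigma+r\wedge\lambda,\qquad\text{so that}\qquad \eps_+=\rho\sqrt{N/M}\ge1/M .
\]

Section \ref{sec:frame} sets up the framework, Section \ref{sec:alg} gives the algorithms, and Section \ref{sec:theory} proves the guarantees. Three standard tools are collected in the appendix.

\section{Learning Framework}\label{sec:frame}
\subsection{Mean field and fluctuations}
Let $\bar\psi(x)=\int\psi(y-x)\mu(dy)$ and $\tilde\psi(x,y)=\psi(y-x)-\bar\psi(x)$. Set
\[
\Sigma=\iint\tilde\psi(x,y)^\top\tilde\psi(x,y)\,\mu(dx)\mu(dy).
\]
\begin{assumption}[Basis functions]\label{ass:basis}
The function $\psi$ is bounded by $L$ and $L$-Lipschitz in operator norm, and $\Sigma$ is positive definite.
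\end{assumption}
The last condition says that no nontrivial combination of the $\psi_k(y-x)$ is almost surely a function of $x$ alone. The assumption is in force throughout.

Fix an agent $i$. For $z=(z_j)_{j\ne i}$ with $z_j\in\R^K$, write $\|z\|_1=\sum_j|z_j|$ and
\[
f_z(X)=\sum_{j\ne i}\psi(X^j-X^i)z_j=\bar\psi(X^i)\sum_jz_j+\sum_j\tilde\psi(X^i,X^j)z_j .
\]
\begin{lemma}\label{lem:mom}
For $X\sim\mu^{\otimes N}$,
\[
\|f_z\|_2^2=\Big\|\bar\psi(X^i)\sum_jz_j\Big\|_2^2+\sum_jz_j^\top\Sigma z_j\ge c|z|^2,\qquad \|f_z\|_4\le C\|f_z\|_2 .
\]
\end{lemma}
\begin{proof}
Given $X^i$, the terms $\tilde\psi(X^i,X^j)z_j$ are independent, centered and bounded by $2L|z_j|$. This gives the identity, and it bounds the $L^4$ norm of their sum by $C|z|$. The seminorms $u\mapsto\|\bar\psi(X^i)u\|_p$ on $\R^K$, for $p=2,4$, have the same null space and are therefore equivalent.
\end{proof}

\subsection{Reciprocal systems}
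For an array $A$ and $\sR\in\R^{K\times K}$, define $A^\dagger_{ij}=A_{ji}$ and $(\sR A)_{ij}=\sR A_{ij}$.
\begin{definition}[Reciprocity]
For $\beta\ge1$ and $\delta\in[0,1]$, the class $\cZ(r,\beta,\delta)$ consists of those $Z\in\cZ(r)$ with $\|Z^\dagger-\sR Z\|_\op\le\delta$ for some $\sR$ satisfying $\|\sR\|_\op\le\beta$. The matrix $\sR$ is not known to the learner.
\end{definition}
\begin{example}[Undirected networks]
If $a$ and $\kappa$ are symmetric, then $\sR=I$ gives $\delta=0$, for any number of types. More generally, suppose that $a$ is symmetric, that $\kappa_{ji}=\iota(\kappa_{ij})$ for a permutation $\iota$, and that the kernels are linearly independent. Define $\sR c^{(q)}=c^{(\iota(q))}$, with $\sR=0$ on the orthogonal complement. Then $\delta=0$, and $\beta$ can be taken to be the condition number of $[c^{(1)},\dots,c^{(Q)}]$. This covers predator--prey systems on undirected networks with four linearly independent kernels.
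\end{example}

\section{Algorithms}\label{sec:alg}
No procedure below uses $Q,r,\sigma,\beta$ or $\delta$.

\subsection{Pilot fit}
For $u\in\R^K$, let $u\mathbf1$ be the row with all entries equal to $u$. Using the first $n=\lfloor M/2\rfloor$ snapshots, solve for each agent $i$ the convex program
\begin{equation}\label{eq:pilot}
(\wh u,\wh z)\in\operatorname*{argmin}_{u,z}\ \|Y^i-f_{u\mathbf1+z}\|_n+\lambda\|z\|_1,\qquad Z^0_i=\wh u\mathbf1+\wh z .
\end{equation}
Write $D=Z-Z^0$. On the other snapshots we observe the residuals
\[
R^m=Y^m-b_{Z^0}(X^m)=b_D(X^m)+\sigma\zeta^m .
\]

\subsection{Correction and Picard iteration}\label{sec:picard}
Let $\ell=\lfloor\log_2M\rfloor-1$. From the unused snapshots take disjoint batches $S_1,\dots,S_\ell$ with $|S_l|=2^{l-1}$. Define
\[
Z^{(l)}_{ij}=Z^0_{ij}+\frac1{|S_l|}\sum_{m\in S_l}\Sigma^{-1}\tilde\psi(X^{i,m},X^{j,m})^\top R^{i,m}.
\]
Let $\wh b_l^{\,i}(x)$ be the projection of $b^i_{Z^{(l)}}(x)$ onto the ball of radius $L$ in $\R^d$. The forecast is $\wh X=X^{(\ell)}$, where
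\begin{equation}\label{eq:picard}
X^{(0)}_t=x+W_t,\qquad X^{(l)}_t=x+\int_0^t\wh b_l\big(X^{(l-1)}_s\big)\,ds+W_t .
\end{equation}

\subsection{A single model for reciprocal systems}\label{sec:modelalg}
This variant keeps the pilot and uses the other snapshots in pairs. For each pair $(X,R),(X',R')$, draw a test function $e(x)=\mathbf e\cos(\omega\cdot x+\vartheta)$. Here $\mathbf e$ is a uniformly chosen coordinate vector of $\R^d$, $\omega$ is standard Gaussian, and $\vartheta$ is uniform on $[0,2\pi]$, all independent. With $g_e(y)=\int\tilde\psi(x,y)^\top e(x)\mu(dx)$, form $w\in\R^N$ and $g\in\R^{NK}$ by
\begin{equation}\label{eq:sketch}
w_i=e(X^i)\cdot R^i-e(X'^i)\cdot R'^i,\qquad g_j=g_e(X^j)-g_e(X'^j).
\end{equation}
Take two groups of $n=\lfloor M/8\rfloor$ pairs. Collect their vectors as the columns of $(\sW_1,\sG_1)$ and $(\sW_2,\sG_2)$. Let $p=\lfloor c_0n\rfloor$ for a small constant $c_0$, and let $\|A\|_{(p)}$ be the average of the $p$ largest singular values of $A$. This is a norm.
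\begin{enumerate}
\item \textbf{Range.} Let $U_1$ be the span of the top $p$ left singular vectors of $\sW_1$.
\item \textbf{Enlargement.} The space $\mathcal V=\{\mathsf SZ^0+t(Z^0)^\dagger:\mathsf S\in\R^{K\times K},\,t\in\R\}$ has dimension at most $K^2+1$. Choose a basis $(V_a)$ of $\mathcal V$ in the unit ball of $\|\cdot\|_{(p)}$ whose determinant is at least half the largest possible. Let $U$ be spanned by $U_1$ and the top $p$ left singular vectors of each $V_a$. Let $P$ be the orthogonal projection onto $U$.
\item \textbf{Fit.} For a matrix with $n$ columns put $\|A\|_*=n^{-1}\sup_{|v|=1}\|A^\top v\|_1$. Among arrays with $A^k=A^kP$ for all $k$, diagonals allowed, let $\wh D$ minimize $\|\sW_2-A\sG_2\|_*$ within a factor $2$. Return $\wh Z=Z^0+\wh D$ with its diagonal deleted.
\end{enumerate}
The last step is a semidefinite program. Indeed, $n\|A\|_*=\max_{\chi\in\{\pm1\}^n}|A\chi|$. By Nesterov's theorem \cite{Nes}, the least trace of a diagonal matrix $\Lambda\succeq A^\top A$ lies between $n^2\|A\|_*^2$ and $\frac\pi2n^2\|A\|_*^2$. By a Schur complement, $\Lambda\succeq A^\top A$ is a linear matrix inequality in $(A,\Lambda)$.

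\section{Theoretical Guarantees}\label{sec:theory}
\subsection{Error bound for the pilot}
Let $\rho_i=\|f_{D_i}\|_2$, where the norm is taken over a fresh configuration with $D$ held fixed.
\begin{proposition}\label{prop:pilot}
For $Z\in\cZ(r)$ and each $i$, we have $\mathbb P(\rho_i>C\rho)\le Ce^{-cM}$.
\end{proposition}
\begin{proof}
We may assume that $M$ exceeds a large constant. We first show that, with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:lowiso}
\|f_{u\mathbf1+z}\|_2\le C\big(\|f_{u\mathbf1+z}\|_n+\lambda\|z\|_1\big)\qquad\text{for all }u,z .
\end{equation}
Let $\cF=\{f_{u\mathbf1+z}:\|f_{u\mathbf1+z}\|_2=1,\ \lambda\|z\|_1\le c_2\}$. We bound its complexity $\mathfrak R(\cF)$, defined in Lemma \ref{lem:small}, by splitting each member as $f_{u\mathbf1}+f_z$.

The part $f_{u\mathbf1}$ lies in a space of dimension $K$ and has $L^2$ norm at most $1+Lc_2/\lambda$. For the part $f_z$, the supremum is at most $c_2/\lambda$ times the largest of $N-1$ Rademacher averages of bounded vectors. By Hoeffding's inequality, this maximum has mean at most $C\lambda$. Hence
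\[
\mathfrak R(\cF)\le d\sqrt{K/n}\,(1+Lc_2/\lambda)+Cc_2\le C(n^{-1/2}+c_2).
\]
For small $c_2$, Lemmas \ref{lem:mom} and \ref{lem:small} give $\inf_\cF\|f\|_n\ge c$ with the stated probability. Then \eqref{eq:lowiso} follows by homogeneity.

Next choose a deterministic comparator $(u_0,z_0)$. If $\lambda\le r$, take $(0,Z_i)$. Otherwise take $z_0=0$ and let $u_0$ be the average of the $Z_{ij}$ over $j\ne i$. Write $f_0=f_{u_0\mathbf1+z_0}$. In the first case $f_{Z_i}=f_0$. In the second case
\[
f_{Z_i}-f_0=\sum_j\tilde\psi(X^i,X^j)(Z_{ij}-u_0),\qquad \sum_j|Z_{ij}-u_0|^2\le r^2 .
\]
Given $X^i$, Hoeffding's inequality bounds the sub-Gaussian norm of this difference by $Cr$. In both cases, therefore, $\|f_{Z_i}-f_0\|_2\le C\rho$, $\lambda\|z_0\|_1\le\rho$, and $|Y^i-f_0|$ has sub-Gaussian norm at most $C\rho$. Thus, with probability at least $1-e^{-n}$,
\[
\mathcal J:=\|Y^i-f_0\|_n+\lambda\|z_0\|_1\le C\rho .
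\]
Minimality in \eqref{eq:pilot} gives $\|f_{Z^0_i}-f_0\|_n+\lambda\|\wh z-z_0\|_1\le2\mathcal J$. Apply \eqref{eq:lowiso} to $(\wh u-u_0,\wh z-z_0)$ and use the triangle inequality.
\end{proof}

\subsection{Error bound for the forecast}
\begin{theorem}[Forecasting on an arbitrary network]\label{thm:upper}
For every $Z\in\cZ(r)$, every $x\in\R^{Nd}$, every forcing $W$ and every $T>0$, the forecast \eqref{eq:picard} satisfies
\[
\max_{i\in[N]}\Big(\E\sup_{t\le T}|\wh X^i_t-X^i_t|^2\Big)^{1/2}\le CTe^{4LT}\,\eps_+ .
\]
The same bound holds if $(x,W)$ is random and independent of the data.
\end{theorem}
For $\sigma=0$ we have $\eps_+\le\sqrt{N\log N}/M$. If $r$ and $\sigma$ are $O(N^{-1/2})$, then $\eps_+=O(M^{-1/2})$ uniformly in $N$.

\begin{proof}
(i) \emph{A fixed state.} Condition on the pilot and fix $y\in\R^{Nd}$. The difference $b^i_{Z^{(l)}}(y)-b^i_{Z^0}(y)$ is the average of $|S_l|$ independent copies of $AR^i$, where
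\[
A=\sum_{j\ne i}\psi(y^j-y^i)\Sigma^{-1}\tilde\psi(X^i,X^j)^\top .
\]
Conditional independence given $X^i$ yields $\E[\tilde\psi(X^i,X^j)^\top R^i]=\Sigma D_{ij}$, so $\E[AR^i]=b_D^i(y)$. It also yields $\|A\|_4\le C\sqrt N$, since the summands are bounded and conditionally centered. Lemma \ref{lem:mom} gives $\|R^i\|_4\le C(\rho_i+\sigma)$. As $|b_Z^i|\le L$, the projection does not increase the error. By Cauchy--Schwarz,
\begin{equation}\label{eq:point}
\E\big[|\wh b^{\,i}_l(y)-b^i_Z(y)|^2\,\big|\,Z^0\big]\le\min\Big\{4L^2,\ \frac{C(\rho_i+\sigma)^2N}{|S_l|}\Big\}.
\end{equation}

(ii) \emph{Along the iteration.} The pair $(Z^0,X^{(l-1)})$ is independent of the batch $S_l$. So \eqref{eq:point} applies at $y=X_s^{(l-1)}$, and Proposition \ref{prop:pilot} gives
\[
\big\|(\wh b^{\,i}_l-b^i_Z)(X^{(l-1)}_s)\big\|_2\le\eta_l:=C\rho\sqrt{N/|S_l|}+Ce^{-cM}.
\]
Let $E_l(t)=\max_i\big\|\sup_{s\le t}|X^{(l),i}_s-X^i_s|\big\|_2$. We have
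\begin{equation}\label{eq:lip}
|b^i_Z(y)-b^i_Z(y')|\le L\sum_j|Z_{ij}|\big(|y^j-y'^j|+|y^i-y'^i|\big).
\end{equation}
Minkowski's inequality and the bound on the row sums now give
\[
E_l(t)\le t\eta_l+2L\int_0^tE_{l-1}(s)\,ds,\qquad E_0(t)\le t\eta_0,\quad\eta_0:=L .
\]
Since $2^\ell>M/4$ and $\eps_+\ge1/M$, we have $\eta_{\ell-q}\le C2^q\eps_+$ for $0\le q\le\ell$. Iterating,
\[
E_\ell(T)\le\sum_{q=0}^\ell\eta_{\ell-q}\frac{(2L)^qT^{q+1}}{(q+1)!}\le CTe^{4LT}\eps_+ .
\]
For random $(x,W)$, condition on it.
\end{proof}

\begin{remark}[The parameters remain unknown]\label{rem:ident}
Suppose $Md\le(N-1)/2$. Take one known kernel with a unit coefficient vector, and let $a_{ij}=(1+\xi_{ij})/(2N)$, where the $\xi_{ij}$ have the cosine prior of Lemma \ref{lem:vt}. Then $Z\in\cZ(N^{-1/2})$ and $\|Z\|_F\le1$. Each row is seen through $Md$ linear functionals. By \eqref{eq:rank}, every estimator has $\E\|\wh Z-Z\|_F^2\ge1/(16\pi^2)$, even when $\sigma=0$.
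\end{remark}

\subsection{Optimality of the forecast}
For $\Phi\in\cH$, put $\bar\Phi(y)=\int\Phi(z-y)\mu(dz)$ and $\Xi(x)=\int\nabla\Phi(y-x)\bar\Phi(y)\,\mu(dy)$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose some $\Phi\in\cH$ is $C^2$ with bounded derivatives. Suppose also that, for some $\gamma>0$ and $X\sim\mu$, $\operatorname{Cov}\Phi(X-x)\succeq\gamma I_d$ for $\mu$-almost every $x$. Let $W=0$ and $T>0$. There is $c=c(\mu,\psi,\Phi,T)>0$ such that, for $M\le cN$,
\[
\inf_{\wh X}\ \sup_{Z\in\cZ(r)}\Big(\frac1N\sum_i\E|\wh X^i_T-X^i_T|^2\Big)^{1/2}\ge c\,(1\wedge\eps_-)
\]
in each of the following cases:
\begin{itemize}
\item[(a)] the initial state is a suitable fixed $x$;
\item[(b)] the initial state has law $\mu^{\otimes N}$ and is independent of the data, and $\Xi\ne0$ in $L^2(\mu)$.
\end{itemize}
The infimum is over all functions of the data and the initial state. The bound already holds for nonnegative weights and the single known kernel $\Phi$.
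\end{theorem}

\begin{example}[Kuramoto oscillators]
Let $d=1$ and $\Phi=\sin$. Let $\mu$ have a density, with $\int e^{\mathrm iy}\mu(dy)=R_0e^{\mathrm i\phi}$ and $R_0>0$. The variance of $\sin(X-x)$ is positive, continuous and periodic in $x$. The function $\Xi$ is a trigonometric polynomial, and $\Xi(\phi-\pi/2)=R_0\int\sin^2(\phi-y)\mu(dy)>0$. Both cases therefore apply.
\end{example}

The proof hides a weak signal, spread over order $N$ edges, behind order $M$ stronger edges with unknown weights. These edges can reproduce the signal exactly on the data, while having little effect on the trajectory.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Scale $\Phi$ to have a unit coefficient vector. Constants may depend on $\Phi$ and $T$, but not on the small parameters $\eta,\eta_0$ below until these are fixed.

(i) \emph{The prior.} Let $n_0=\lfloor N/4\rfloor$ and $s=2\lceil C_1M\rceil$, with $C_1$ large. Choose disjoint sets $I,J_+,J_-$ of size $n_0$ and $I'$ of size $s$. Let $J=J_+\cup J_-$ and $\tau_j=\pm1$ on $J_\pm$. Put
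\begin{equation}\label{eq:amp}
\alpha_1=\eta\,(1\wedge\eps_-),\qquad\alpha_2=\eta\,s^{-1/2}(r\wedge s^{-1/2}).
\end{equation}
The nonzero weights are
\[
a_{ij}=\frac{\alpha_1}{n_0}(1+\theta_i\tau_j)\ \text{ on }I\times J,\qquad
a_{ij}=\alpha_2(1+\xi_{ij})\ \text{ on }I\times I',\qquad
a_{ij}=\frac{\eta_0}{n_0}\ \text{ on }J_+\times J_- .
\]
The variables $\theta_i,\xi_{ij}\in[-1,1]$ are independent with the cosine prior. Row sums are at most $C(\eta+\eta_0)$. Since $r\ge N^{-1/2}$, Euclidean row norms are at most $C(\eta+\eta_0)r$. So the system lies in $\cZ(r)$ for small $\eta,\eta_0$.

(ii) \emph{An invisible direction.} Fix $i\in I$ and let $H_j=(\Phi(X^{j,m}-X^{i,m}))_{m\le M}\in\R^{Md}$. Set $v=\sum_{j\in J}\tau_jH_j$ and $H=[H_j]_{j\in I'}$. Condition on everything except $(\theta_i,\xi_{i\cdot},\zeta^i)$. The only data that remain random are
\[
Y^i=\text{const}+\frac{\alpha_1}{n_0}\theta_iv+\alpha_2H\xi_{i\cdot}+\sigma\zeta^i .
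\]
We claim that, with probability at least $1/2$ over the training positions,
\begin{equation}\label{eq:good}
|v|^2\le CNM,\qquad HH^\top\succeq csI .
\end{equation}
Given $(X^{i,m})_m$, the $H_j$ are i.i.d. Since $\sum_j\tau_j=0$, we have $\E|v|^2\le CNM$, and Markov's inequality applies. Next split $I'$ into $s/2$ pairs. Each difference $H_j-H_{j'}$ consists of $M$ independent, bounded, centered blocks with covariance at least $2\gamma I_d$. Its linear functionals thus have comparable $L^4$ and $L^2$ norms. For large $C_1$, Lemma \ref{lem:small} gives, with probability at least $3/4$,
\[
\sum_{\rm pairs}|\ip{u,H_j-H_{j'}}|\ge cs|u|\qquad\text{for all }u .
\]
Cauchy--Schwarz then proves \eqref{eq:good}.

On this event we define a direction $h$ in the variables $(\theta_i,\xi_{i\cdot},\zeta^i)$.
\begin{itemize}
\item If $\sigma\le r\wedge M^{-1/2}$, let $q=H^\top(HH^\top)^{-1}v$ and $h=(1,-\alpha_1q/(n_0\alpha_2),0)$. Here $|q|^2\le CN$ and $\alpha_1\le C\sqrt N\alpha_2$.
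\item Otherwise let $q=0$ and $h=(1,0,-\alpha_1v/(n_0\sigma))$. Here $\alpha_1\le2\sigma\sqrt{N/M}$.
\end{itemize}
In both cases $Y^i$ is constant along $h$, and $|h|\le C$.

(iii) \emph{Its effect on the trajectory.} The paths of the agents in $J\cup I'$ do not depend on row $i$. Put $\Psi_t(y)=n_0^{-1}\sum_{j\in J}\tau_j\Phi(X^j_t-y)$. The derivative $V_t=\partial_hX^i_t$ solves
\[
\dot V_t=A_tV_t+\alpha_1\Big(\Psi_t(X^i_t)-\frac1{n_0}\sum_{j\in I'}q_j\Phi(X^j_t-X^i_t)\Big),\qquad V_0=0,
\]
where $A_t=-\sum_ja_{ij}\nabla\Phi(X^j_t-X^i_t)$. We have $\|A_t\|_\op\le C\eta$ and $|X^i_t-X^i_0|\le C\eta$ for $t\le T$. Also $\|q\|_1/n_0\le C\sqrt{M/N}$, and $\Psi_t$ is uniformly bounded and Lipschitz. Therefore
\begin{equation}\label{eq:var}
|V_T-\alpha_1\mathcal G|\le C\alpha_1\big(\eta+\sqrt{M/N}\big),\qquad\mathcal G:=\int_0^T\Psi_t(X^i_0)\,dt .
\end{equation}
The vector $\mathcal G$ depends only on the initial state and $\eta_0$.

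Suppose $\mathbb P(|\mathcal G|\ge c_3)\ge c_3$ for some $c_3>0$ independent of $\eta$, $M$ and $N$. Take $\eta$ and $M/N$ so small that the right side of \eqref{eq:var} is at most $c_3\alpha_1/2$. The events $|\mathcal G|\ge c_3$ and \eqref{eq:good} are independent. On their intersection, Lemma \ref{lem:vt} bounds the conditional squared risk for $X^i_T$ below by $c\alpha_1^2$. Averaging over $i\in I$ proves the theorem.

(iv) \emph{The initial state.} For (a), choose points $y_\pm$ with $\Phi(y_+)\ne\Phi(y_-)$. Take $\eta_0=0$, place $J_\pm$ at $y_\pm$, and place all other agents at $0$. Then $\mathcal G=T(\Phi(y_+)-\Phi(y_-))$.

For (b), the agents in $J_-$ are at rest. For $j\in J_+$,
\[
X^j_t=X^j_0+\frac{\eta_0t}{n_0}\sum_{l\in J_-}\Phi(X^l_0-X^j_0)+O(\eta_0^2).
\]
Expand $\Phi$ to first order, and replace the averages over $J_-$ and $J_+$ by integrals. The terms of order zero cancel, which leaves
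\[
\mathcal G=\tfrac12\eta_0T^2\,\Xi(X^i_0)+O(\eta_0^2)+\mathcal E,\qquad\E|\mathcal E|^2\le C/N .
\]
Since $\Xi\ne0$ in $L^2(\mu)$, the required $c_3$ exists for a small fixed $\eta_0$ and all large $N$. The hypothesis $M\le cN$ forces $N$ to be large.
\end{proof}

\subsection{Uniform recovery for reciprocal systems}
Theorem \ref{thm:upper} fixes the initial state independently of the data. A search over states, as in control, calls for a guarantee at all states at once. We call $\psi$ \emph{Fourier-regular} if each of its entries is the Fourier transform of a finite complex measure. Trigonometric polynomials, Gaussians and smooth compactly supported functions are examples.

\begin{theorem}[One model for all states]\label{thm:model}
Let $C\log N\le M\le N$ and $Z\in\cZ(r,\beta,\delta)$. The estimator of Section \ref{sec:modelalg} satisfies
\[
\E\big[1\wedge\|\wh Z-Z\|_\op\big]\le C(\beta\eps_++\delta).
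\]
If $\psi$ is Fourier-regular, then $\|b_{\wh Z}-b_Z\|_\infty\le C\|\wh Z-Z\|_\op$. If in addition $\sum_i|Z_{ij}|\le1$ for all $j$, the solution $\wh X$ of \eqref{eq:ips} with array $\wh Z$ satisfies
\[
\sup_{x,W}\ \sup_{t\le T}\ N^{-1/2}|\wh X_t-X_t|\le CTe^{2LT}\|\wh Z-Z\|_\op .
\]
\end{theorem}

The key fact is that two nonlinear snapshots simulate one noisy product with the matrix $D$.

\begin{lemma}[Linearization]\label{lem:lin}
Condition on a pilot with $\max_i\rho_i\le C\rho$. The vectors in \eqref{eq:sketch} satisfy $w=Dg+\nu$, where for all $v\in\R^N$ and $u\in\R^{NK}$,
\[
\|\ip{v,\nu}\|_2\le C\rho|v|,\qquad c|u|\le\E|\ip{u,g}|\le\|\ip{u,g}\|_4\le C|u| .
\]
\end{lemma}
\begin{proof}
Fix $e$ and decompose
\[
e(X^i)\cdot b^i_D(X)=m_i(X^i)+\sum_jD_{ij}\cdot g_e(X^j)+\sum_{j\ne i}h_{ij}(X^i,X^j),
\]
where $m_i(x)=e(x)^\top\bar\psi(x)\sum_jD_{ij}$ and $h_{ij}(x,y)=D_{ij}\cdot(\tilde\psi(x,y)^\top e(x)-g_e(y))$. By Lemma \ref{lem:mom}, $\|m_i\|_2^2+\sum_j\|h_{ij}\|_2^2\le C\rho^2$. Each $h_{ij}$ is centered in each variable. Hence it is uncorrelated with every $m_l$, and with every other term of its kind except $h_{ji}$. It follows that
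\[
\operatorname{Var}\Big(\sum_iv_i\Big[m_i+\sum_jh_{ij}+\sigma e(X^i)\cdot\zeta^i\Big]\Big)\le\sum_iv_i^2\Big(\|m_i\|_2^2+2\sum_j\|h_{ij}\|_2^2+\sigma^2\Big)\le C\rho^2|v|^2 .
\]
Given $e$, the variable $\ip{v,\nu}$ is the difference of two independent copies of this sum. This proves the first bound.

Given $e$, the blocks $g_j$ are independent, centered and bounded. So $\|\ip{u,g}\|_4\le C|u|$, and $\E\ip{u,g}^2=2\sum_ju_j^\top\Gamma u_j$ with $\Gamma=\E[g_e(X^1)g_e(X^1)^\top]$. Suppose $z^\top\Gamma z=0$. Then, for $\mu$-almost every $y$, the measure $\tilde\psi(x,y)z\,\mu(dx)$ has zero Fourier transform. Hence $z^\top\Sigma z=0$ and $z=0$. Thus $\Gamma\succ0$, and H\"older's inequality $\E|f|\ge\|f\|_2^3/\|f\|_4^2$ gives the remaining bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:model}]
By Proposition \ref{prop:pilot}, $\max_i\rho_i\le C\rho$ outside an event of probability $CNe^{-cM}\le1/N\le\eps_+$. Condition on such a pilot. Then $\|D\|_F\le C\rho\sqrt N$ by Lemma \ref{lem:mom}, and $\E|\nu|^2+\E|w|^2\le C\rho^2N$ by Lemma \ref{lem:lin}. Note that $p\asymp n\asymp M$ and $\rho\le\eps_+$. Write $P^\perp=I-P$.

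(i) \emph{The range of $D$.} Every unit vector $v\perp U_1$ satisfies
\[
n^{-1}\|\sW_1^\top v\|_1\le n^{-1/2}|\sW_1^\top v|\le\|\sW_1\|_F/\sqrt{np}.
\]
The right side has mean at most $C\eps_+$. Lemma \ref{lem:lin} gives $\E|\ip{v,w}|\ge c|D^\top v|-C\rho$ for each fixed unit $v$. By Lemma \ref{lem:dev}, the largest gap between $n^{-1}\|\sW_1^\top v\|_1$ and $\E|\ip{v,w}|$ has mean at most $C\eps_+$. Since $U\supset U_1$,
\begin{equation}\label{eq:range}
\E\|P^\perp D\|_\op\le C\eps_+ .
\end{equation}

(ii) \emph{The range of $D^\dagger$.} The pilot need not be reciprocal. However,
\[
D^\dagger=\sR D+(Z^\dagger-\sR Z)+E,\qquad E=\sR Z^0-(Z^0)^\dagger\in\mathcal V .
\]
Since $\|A\|_{(p)}\le\min\{\|A\|_\op,\|A\|_F/\sqrt p\}$, this identity gives
\[
\|E\|_{(p)}\le(1+\beta)\|D\|_F/\sqrt p+\delta\le C\beta\eps_++\delta .
\]
By Cramer's rule, the coordinates of $E$ in the basis $(V_a)$ are at most $2\|E\|_{(p)}$ in absolute value. Each $\|P^\perp V_a\|_\op$ is at most the $(p+1)$st singular value of $V_a$, hence at most $1$. Therefore $\|P^\perp E\|_\op\le C\|E\|_{(p)}$.

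As a matrix, $\sR D=D(\sR^\top\otimes I_N)$, so $\|P^\perp(\sR D)\|_\op\le\beta\|P^\perp D\|_\op$. Let $D'$ have slices $D^kP$. The slices of $D-D'$ are the transposes of those of $P^\perp D^\dagger$. With \eqref{eq:range} we obtain
\begin{equation}\label{eq:bias}
\E\|D-D'\|_\op\le\sqrt K\,\E\|P^\perp D^\dagger\|_\op\le C(\beta\eps_++\delta).
\end{equation}

(iii) \emph{The fit.} Condition also on the first group, which fixes $U$. The columns of $\sW_2-D'\sG_2$ are independent copies of $(D-D')g+\nu$, and $\|D-D'\|_F\le\|D\|_F$. By Lemmas \ref{lem:lin} and \ref{lem:dev},
\begin{equation}\label{eq:res}
\E\|\sW_2-D'\sG_2\|_*\le C\big(\|D-D'\|_\op+\eps_+\big).
\end{equation}
The space $U^K\subset\R^{NK}$ has dimension at most $K(K^2+2)c_0n$. For small $c_0$, Lemma \ref{lem:small} shows that $n^{-1}\|\sG_2^\top u\|_1\ge c|u|$ for all $u\in U^K$, except with probability $e^{-cn}\le C\eps_+$. The rows of $\wh D-D'$ lie in $U^K$. On this event,
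\[
c\|\wh D-D'\|_\op\le\|(\wh D-D')\sG_2\|_*\le3\|\sW_2-D'\sG_2\|_* .
\]
Deleting the diagonal at most doubles the operator norm of $\wh D-D$. Together with \eqref{eq:bias} and \eqref{eq:res}, this proves the first claim.

(iv) \emph{Vector fields and paths.} Write $\psi_k(x)=\int e^{\mathrm i\omega\cdot x}\pi_k(d\omega)$, with $\pi_k$ a finite $\mathbb C^d$-valued measure, and let $z_\omega=(e^{\mathrm i\omega\cdot x^j})_j$. For an array $A$ with zero diagonal,
\[
b^i_A(x)=\sum_k\int e^{-\mathrm i\omega\cdot x^i}(A^kz_\omega)_i\,\pi_k(d\omega).
\]
Since $|z_\omega|=\sqrt N$, we get $\|b_A\|_\infty\le C\|A\|_\op$. If the column sums are at most $1$, the matrix $(|Z_{ij}|)$ has operator norm at most $1$. Then $b_Z$ is $2L$-Lipschitz by \eqref{eq:lip}, and Gr\"onwall's inequality gives the last claim.
\end{proof}

\subsection{Limits on learning a model}
\begin{theorem}\label{thm:limits}
Suppose $\cH$ contains a nonconstant trigonometric polynomial $\Phi$.
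\begin{itemize}
\item[(a)] If $M\le cN$, every estimator $\wh b$ of the vector field satisfies
\[
\sup_{Z\in\cZ(r,1,\delta)}\E\big[1\wedge\|\wh b-b_Z\|_\infty\big]\ge c\,\big(1\wedge(\eps_-+\delta)\big).
\]
\item[(b)] Let $B\ge1$, $T>0$ and $W=0$. There is $c'=c'(\mu,\psi,B,T)>0$ such that the following holds for $M\le c'N$. Let $\wh Z$ be any estimator for which the row and column sums of $(|\wh Z_{ij}|)$ are at most $B$. Then, for some $Z\in\cZ(N^{-1/2})$ and some fixed initial state, the path $\wh X$ generated by $\wh Z$ satisfies
\[
\frac1N\sum_i\E\sup_{t\le T}|\wh X^i_t-X^i_t|\ge c' .
\]
\end{itemize}
Both bounds hold for the single known kernel $\Phi$ and nonnegative weights with column sums at most $1$.
\end{theorem}
Part (b) holds in particular for $\sigma=0$. On the same class, Theorem \ref{thm:upper} then achieves error $O(M^{-1/2})$.

\begin{proof}
Scale $\Phi$ to have a unit coefficient vector, and identify $Z$ with $a$. Keep $n_0,I,J,\tau,y_\pm$ from the proof of Theorem \ref{thm:lower}.

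The constants and the coordinates of the translates of $\Phi$ span a finite-dimensional space of bounded continuous functions on $\operatorname{supp}\mu$. Let $1,\phi_1,\dots,\phi_p$ be an $L^2(\mu)$-orthonormal basis of it. Let $F$ be the $N\times(1+pM)$ matrix with rows $(1,(\phi_l(X^{j,m}))_{l,m})$, and let $F_S$ consist of the rows in $S$. Given the positions, the noiseless velocities are a linear function of $aF$.

For $\chi\in\{\pm1\}^J$, let $x(\chi)$ place each $j\in J$ at $y_{\chi_j}$ and all other agents at $0$. For any array $A$ and $i\in I$,
\begin{equation}\label{eq:test}
b^i_A(x(\chi))-b^i_A(x(-\chi))=\big(\psi(y_+)-\psi(y_-)\big)\sum_{j\in J}A_{ij}\chi_j .
\end{equation}
In (a) we use two compact families of systems. Replacing $\wh b$ by a nearest member of the family at most doubles the error. We write $\wh\theta$ for the parameter of that member.

(i) \emph{The term $\delta$.} Let
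\begin{equation}\label{eq:dir}
a_{ij}=\frac{\eta\delta}{n_0}(1+\theta_j)\ \text{ on }I\times J,\qquad a_{ij}=0\ \text{ elsewhere},
\end{equation}
with the cosine prior on $\theta$. For a small constant $\eta$, this lies in $\cZ(N^{-1/2},1,\delta)$ and has column sums at most $1$. Taking $\chi=\operatorname{sign}(\wh\theta-\theta)$ in \eqref{eq:test} bounds the loss below by $c\delta\|\wh\theta-\theta\|_1/N\ge c\delta|\wh\theta-\theta|^2/N$. The data depend on $\theta$ only through $F_J^\top\theta$. By \eqref{eq:rank},
\[
\E|\wh\theta-\theta|^2\ge(2n_0-1-pM)/\pi^2\ge cN .
\]

(ii) \emph{The term $\eps_-$.} We need symmetric weights, so the reaction along each edge must be hidden too. Take $s=2\lceil C_1M\rceil\ge2(1+pM)$ and $\alpha_1,\alpha_2$ as in \eqref{eq:amp}. Shrink $I$ to a union of $\lfloor n_0/s\rfloor$ blocks $I_b$ of size $s$. Choose further disjoint blocks $I'_b$ of size $s$ outside $I\cup J$. The nonzero weights are
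\[
a_{ij}=a_{ji}=\frac{\alpha_1}{n_0}(1+\theta_i\tau_j)\ \text{ on }I\times J,\qquad a_{ij}=a_{ji}=\alpha_2(1+\xi_{ij})\ \text{ on }I_b\times I'_b,
\]
with the cosine prior on $(\theta,\xi)$. For small $\eta$ this lies in $\cZ(r,1,0)$. Taking $\chi=\tau$ in \eqref{eq:test} bounds the loss below by $c\alpha_1|\wh\theta-\theta|/\sqrt N\ge c\alpha_1|\wh\theta-\theta|^2/N$. It remains to prove $\E|\wh\theta-\theta|^2\ge cN$.

Suppose first that $\sigma\le r\wedge M^{-1/2}$, and fix $b$. The rows of $F$ are i.i.d.\ and isotropic, and their linear functionals have comparable $L^4$ and $L^2$ norms. Also $\E|F_J^\top\tau|^2=2n_0pM$. By Lemma \ref{lem:small} and Markov's inequality, with probability at least $1/2$ we have $F_{I'_b}^\top F_{I'_b}\succeq csI$ and $|F_J^\top\tau|^2\le CNM$. On this event there is $q$ supported on $I'_b$ with
\[
F^\top(\tau-q)=0,\qquad|q|^2\le CN,
\]
where vectors are extended by zero. Let $\Pi$ be the projection of $\R^{I_b}$ onto $\ker F_{I_b}^\top$, and let $u$ be its $i$th column. Move $\theta$ by $u$ and $\xi$ by $-\alpha_1uq^\top/(n_0\alpha_2)$. This changes $a$ by
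\[
\frac{\alpha_1}{n_0}\big[u(\tau-q)^\top+(\tau-q)u^\top\big],
\]
which annihilates $F$. So the data do not change. The direction has squared length at most $C|u|^2=C\Pi_{ii}$, and it changes $\theta_i$ by $\Pi_{ii}$. Lemma \ref{lem:vt} bounds the conditional squared risk for $\theta_i$ below by $c\Pi_{ii}$. Since $\operatorname{tr}\Pi\ge s/2$, summing over $i$ and $b$ gives the claim.

If $\sigma>r\wedge M^{-1/2}$, move a single $\theta_i$ by $1$. The noiseless velocities of $i$ change by $\alpha_1v/n_0$, with $v$ as in the proof of Theorem \ref{thm:lower}. Each velocity in $J$ changes by at most $L\alpha_1/n_0$. The total change has mean square at most $C\alpha_1^2M/N\le C\sigma^2$. With probability at least $1/2$, it is cancelled by a shift of $\zeta$ of length at most $C$. Lemma \ref{lem:vt} gives $\E(\wh\theta_i-\theta_i)^2\ge c$. This completes (a).

(iii) \emph{Proof of (b).} Use the prior \eqref{eq:dir} with $\delta=1$. Fix $v_0$ with $v_0\cdot(\Phi(y_+)-\Phi(y_-))=1$. Pair \eqref{eq:test} with $v_0$ and average over $i\in I$. The result has the form $\ip{w_A,\chi}$, where
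\[
w_Z=\frac\eta{n_0}(\mathbf1+\theta),\qquad\max_j|(w_{\wh Z})_j|\le CB/N .
\]
Let $S_j=\pi\tan(\pi\theta_j/2)$ be minus the score of the prior. Then $\E S_j=0$, $\E\theta_jS_j=1$ and $\E S_j^2=\pi^2$. In particular, $\E\ip{w_Z,S}=2\eta$.

Let $\mathcal D$ be generated by the positions, the noise and $F_J^\top\theta$, so that the data are $\mathcal D$-measurable. Let $\Pi$ now be the projection onto the range of $F_J$. Lemma \ref{lem:vt} gives $\E[S\mid\mathcal D]=\E[\Pi S\mid\mathcal D]$, and $\E|\Pi S|^2\le\pi^2(1+pM)$. Hence $|\E\ip{w_{\wh Z},S}|\le CB\sqrt{M/N}$.

Let $S'$ be $S$ clipped coordinatewise to $[-H,H]$, so that $\E|S_j-S'_j|\le\pi^2/H$. Given $\theta$, draw signs $\chi$ with mean $S'/H$, independently of the data. Then
\[
H\,\E\ip{w_Z-w_{\wh Z},\chi}\ge2\eta-CB\sqrt{M/N}-CB/H\ge\eta
\]
for a large constant $H$ and small $M/N$. So some fixed $(\theta,\chi)$ satisfies $\E\ip{w_Z-w_{\wh Z},\chi}\ge\eta/H$. At one of the two states $x=x(\pm\chi)$, it follows that
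\[
\frac1N\sum_i\E|b^i_{\wh Z}(x)-b^i_Z(x)|\ge c\eta/H .
\]
By \eqref{eq:lip}, along both paths the velocity of each agent is $2L^2B^2$-Lipschitz in time. Thus $|\wh X^i_t-X^i_t|\ge t|b^i_{\wh Z}(x)-b^i_Z(x)|-2L^2B^2t^2$. A small fixed $t\le T$ finishes the proof.
\end{proof}

\section{Conclusion}
Forecasting a multi-type IPS from accurate velocities needs far less data than identifying it, and the cost does not depend on the number of types. On reciprocal systems the gain extends to a single model that is valid at all states. On directed networks it cannot in general be obtained by simulating a fitted model with bounded row and column sums.

Several questions remain. The upper and lower rates differ by $\sqrt{\log N}$ when $r$ is large and the noise is small. We have assumed that $\mu$ is known and have not tracked the dependence on $K$. Finally, the data are independent snapshots. Observing many time steps along each trajectory may change the rates.

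\appendix
\section{Auxiliary Lemmas}
\subsection{Empirical averages}
The first lemma is a version of the small-ball method \cite{KM}. We use the standard symmetrization and contraction inequalities \cite{LT}. Below, $\xi_1,\dots,\xi_n$ are i.i.d.\ and the $\epsilon_m$ are independent uniform signs. All our function families are continuously parametrized by Euclidean sets, so the suprema are measurable.

\begin{lemma}\label{lem:small}
For a family $\cF$ of $\R^d$-valued functions, let
\[
\mathfrak R(\cF)=\sum_{a\le d}\E\sup_{f\in\cF}\Big|\frac1n\sum_m\epsilon_mf_a(\xi_m)\Big| .
\]
Suppose $\|f\|_2=1$ and $\|f\|_4\le B$ on $\cF$. There is $c_1=c_1(B,d)>0$ such that $\mathfrak R(\cF)\le c_1$ implies $\inf_\cF\|f\|_n\ge c_1$ with probability at least $1-e^{-c_1n}$.

The $L^2$ unit ball of a space of dimension $p$ has $\mathfrak R\le d\sqrt{p/n}$. So if $\|f\|_4\le B\|f\|_2$ on such a space and $n\ge d^2p/c_1^2$, then $\|f\|_n\ge c_1\|f\|_2$ on the whole space, with the same probability.
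\end{lemma}
\begin{proof}
H\"older's inequality gives $\E|f|\ge B^{-2}$. Let $\phi(y)=\sum_a(|y_a|\wedge2B^2)$. Then $|y|-|y|^2/(2B^2)\le\phi(y)\le\sqrt d\,|y|$, so $\E\phi(f)\ge1/(2B^2)$. By symmetrization and contraction in each coordinate,
\[
\E\sup_{f\in\cF}\Big(\E\phi(f)-\frac1n\sum_m\phi(f(\xi_m))\Big)\le4\,\mathfrak R(\cF).
\]
Changing one sample changes this supremum by at most $2dB^2/n$. The bounded differences inequality proves the first claim. For the second, expand in an orthonormal basis and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:dev}
If the $\xi_m$ are random vectors, then
\[
\E\sup_{|v|\le1}\Big|\frac1n\sum_m|\ip{v,\xi_m}|-\E|\ip{v,\xi_1}|\Big|\le4\sqrt{\E|\xi_1|^2/n}.
\]
\end{lemma}
\begin{proof}
Symmetrization and contraction bound the left side by $4\,\E|n^{-1}\sum_m\epsilon_m\xi_m|$. Apply Jensen's inequality.
\end{proof}

\subsection{Directions invisible to the data}
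The \emph{cosine prior} has density $\cos^2(\pi t/2)$ on $[-1,1]$ and Fisher information $\pi^2$. The next lemma is a form of the van Trees inequality \cite{GL} that allows noiseless data.

\begin{lemma}\label{lem:vt}
Let $\xi\in\R^p$ have independent coordinates, each standard Gaussian or with the cosine prior, and let $\mathsf p$ be its density. Let $\mathcal A$ be linear, and let $h\ne0$ satisfy $\mathcal Ah=0$. Then $\E[\partial_h\log\mathsf p(\xi)\mid\mathcal A\xi]=0$. If $\varphi$ is a vector-valued $C^1$ function with bounded derivative on the support of $\mathsf p$, every estimator $\wh\varphi$ satisfies
\[
\E|\wh\varphi(\mathcal A\xi)-\varphi(\xi)|^2\ge\frac{|\E\,\partial_h\varphi(\xi)|^2}{\pi^2|h|^2}.
\]
In particular,
\begin{equation}\label{eq:rank}
\E|\wh\xi(\mathcal A\xi)-\xi|^2\ge(p-\operatorname{rank}\mathcal A)/\pi^2 .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that the risk is finite. The density $\mathsf p$ is $C^1$, and $\wh\varphi(\mathcal A\xi)$ is constant on lines parallel to $h$. Integration by parts on these lines gives
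\[
\E\big[(\wh\varphi-\varphi)\,\partial_h\log\mathsf p\big]=\E\,\partial_h\varphi .
\]
Taking $\varphi=0$ and $\wh\varphi$ bounded proves the first claim. The second follows from Cauchy--Schwarz, since $\E(\partial_h\log\mathsf p)^2\le\pi^2|h|^2$. For \eqref{eq:rank}, let $\Pi$ be the projection onto $\ker\mathcal A$. Take $\varphi=\xi_j$ and let $h$ be the $j$th column of $\Pi$. The bound is then $\Pi_{jj}/\pi^2$, and we sum over $j$.
\end{proof}

\end{document}
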